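# The Minimax Margin of Data-driven Multi-variable Branching

Claude

*Autonomous unpublished manuscript*

## Abstract

Probabilistic multi-variable branching (PMVB) restricts a mixed-integer program by cardinality hyperplanes built from a predicted solution. Its learning guarantee assumes independent prediction errors. This paper determines how tight the hyperplanes can be without that assumption.

Suppose that each of $n$ binary variables has a classifier class of VC dimension at most $d$, and that some choice of classifiers never makes more than $k\le n/8$ mistakes on an instance. A learner sees the solution map only through $m$ solved instances and may cut off the optimum with probability $\varepsilon\le 1/100$. When $T=nd/(m\varepsilon)$ exceeds an absolute constant, the worst-case optimal margin above $k$ is, up to absolute constants,
$$\min\Big\{n,\ T+\sqrt{kT}+\sqrt{k\min\{k,\ln(1/\varepsilon)\}}\Big\}.$$
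The lower bound holds for every learner. The last term is unavoidable for cardinality hyperplanes, and it disappears if fractional coefficients are allowed. For $n^{\Omega(1)}\le k\le n/8$, margin zero takes $\Theta(nd\ln n/\varepsilon)$ solved instances. The results are statistical, and the matching learners are not claimed to be efficient.

## 1 Introduction

Many mixed-integer programs (MIPs) are solved repeatedly with changing data, so past solutions can be used to predict the next one. A solver can exploit a prediction by searching only among solutions that disagree with it in few variables. This constraint comes from local branching [2] and has been combined with learned predictions in [3, 4]. Its right-hand side has to be small enough to shrink the search and large enough to keep the optimum.

Chen, Gao, Zhang, Ge, Liu and Ye [1] choose the right-hand side by learning theory. Their method, PMVB, trains one classifier per variable and pools the errors. With $n$ variables, VC dimension $d$, $m$ solved instances and failure probability $\varepsilon$, their Theorem 2.1 adds to the training errors a margin of order
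$$n\sqrt{d\ln m/m}+\sqrt{n\ln(1/\varepsilon)}.$$
The second term comes from Hoeffding's inequality and needs the errors of the trained classifiers to be independent. Their Theorem 3.1 replaces independence by a bound $\sigma^2$ on the variance of the accuracy, but does not say what variance training can achieve. Neither result has a lower bound.

This paper finds the best margin that any learner can guarantee, measured above the pooled error $k$ of the best classifiers. Table 1 lists the results.

**Table 1.** Margins of learned hyperplanes. The last three rows are minimax values for $k=\lfloor n/8\rfloor\ge1$ and $\varepsilon\le1/100$, with margins capped at $n$.

| Ref | Setting | Margin |
|---|---|---|
| [1], Theorem 2.1 | Independent errors | $O\big(n\sqrt{d\ln m/m}+\sqrt{n\ln(1/\varepsilon)}\big)$ |
| [1], Theorem 3.1 | Known variance bound | $O(\sigma n/\sqrt\varepsilon)$ |
| Theorem 2.1 | Cardinality hyperplane, $m\le c\,nd/\varepsilon$ | $\Theta\big(n\sqrt{d/(m\varepsilon)}+\sqrt{n\ln(1/\varepsilon)}\big)$ |
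| Theorem 2.1 | Weighted hyperplane, $m\le c\,nd/\varepsilon$ | $\Theta\big(n\sqrt{d/(m\varepsilon)}\big)$ |
| Theorem 5.1 | Cardinality hyperplane, $m\ge C\,nd\ln n/\varepsilon$ | $0$ |

First, the bound of [1] keeps its shape without independence, but the effective sample size is $m\varepsilon$ rather than $m$. The factor $\ln m$ can be removed. Our learner trains the classifiers jointly, since separate empirical risk minimization can fail even with unlimited data.

Second, the Hoeffding term is necessary for every learner that outputs a cardinality hyperplane, although the best classifiers never exceed $k$ errors. Hyperplanes with fractional coefficients do not pay this term. The example that separates the two is the main construction of the paper.

Third, for $n^{\Omega(1)}\le k\le n/8$, removing the margin altogether takes $\Theta(nd\ln n/\varepsilon)$ solved instances. The factor $\ln n$ is necessary, and the usual factor $\ln(1/\varepsilon)$ is not.

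The closest earlier work is in learning theory. For one variable and $k=0$, the sample size $\Theta(d/\varepsilon)$ is classical [5, 6], and it is attained by votes of empirical risk minimizers [7, 8, 9, 10]. The sampling argument behind margin bounds [11] also applies to pooled errors, but loses logarithmic factors. For boosting, those factors were removed in [12]. Learning with several acceptable answers is studied in [13, 15]. There, majority voting can fail, and the Helly number of Hamming balls is exponential in the radius [14]. We are not aware of earlier matching bounds for the pooled problem.

Several ideas are borrowed. The upper bounds use leave-one-out analysis [5], bagging [8], and the idea of applying uniform convergence only where a learner tends to err [7, 9]. The lower bounds use rare instances [6] and the coupon-collector obstruction to proper learning [16]. Our learners may be improper, so the construction has to force properness, and it has to do so at a large margin. For this we combine Kashin representations [19] with an amplification in the spirit of [18]. The factor $\ln n$ is related to the VC dimension of unions [17].

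### 1.1 Outline of the paper

Section 2 defines the margin and states the main theorem. Section 3 proves its upper bounds and Section 4 its lower bounds. Section 5 treats margin zero. Standard tools are collected in Appendix A.

## 2 Data-driven branching without independent errors

### 2.1 Parametric MIP and pooled hyperplanes

Consider a parametric MIP with $n\ge2$ binary variables and data $\xi$. To avoid questions of measurability, $\xi$ ranges over a countable set. Variable $j$ has a nonempty class $\mathcal Y_j$ of binary classifiers of VC dimension at most $d$, where $d\ge1$. Put $\mathcal Y=\mathcal Y_1\times\dots\times\mathcal Y_n$ and fix an integer $k\ge0$. The first two assumptions are those of [1].

- **A1:** (i.i.d. instances) The instances are drawn independently from a distribution $\Xi$.
- **A2:** (Unique solution) Each instance has a unique optimal binary vector $y^\star(\xi)$.
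- **A3:** (Bounded pooled error) Some $h\in\mathcal Y$ satisfies $\|h(\xi)-y^\star(\xi)\|_1\le k$ almost surely.

A *task* is a pair $(\Xi,y^\star)$. A *learner* knows the classes and the parameters. It receives $m\ge1$ solved instances and a new instance $\xi$, and returns $\hat y\in[0,1]^n$. It may randomize and need not use functions from $\mathcal Y$. It has no other access to $y^\star$, so in particular it cannot solve the new instance.

The prediction defines a hyperplane with *margin* $\gamma$:
$$\sum_{j=1}^n\big[\hat y_j(1-y_j)+(1-\hat y_j)y_j\big]\le k+\gamma. \tag{1}$$
For binary $y$, the left side is $\|\hat y-y\|_1$. The learner *fails* if $y^\star(\xi)$ violates (1). As in [1], probabilities include both the training set and the new instance.

We call a general learner *weighted*, and a learner with binary output a *cardinality* learner. In the binary case, let $\mathcal U=\{j:\hat y_j=1\}$ and $\mathcal L=\{j:\hat y_j=0\}$. Then (1) reads
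$$\sum_{j\in\mathcal U}(1-y_j)+\sum_{j\in\mathcal L}y_j\le k+\gamma .$$
PMVB bounds these two sums separately. Inequality (1) gives each of them the bound $k+\gamma$. Conversely, two PMVB hyperplanes with total slack $k+\gamma$ imply (1), so our lower bounds apply to their total slack.

### 2.2 The optimal margin

Let $\gamma_{\rm card}$ be the least integer $\gamma\ge0$ such that, for every choice of classes, some cardinality learner fails with probability at most $\varepsilon$ on every task satisfying **A1**–**A3**. Define $\gamma_{\rm wt}$ in the same way for weighted learners. Put
$$T=\frac{nd}{m\varepsilon},\qquad L=\ln\frac1\varepsilon .$$
The letters $c$ and $C$ denote positive absolute constants that may change between occurrences. The symbol $\asymp$ means equality up to such constants.

**Theorem 2.1.** *There is an absolute constant $C_0$ such that, if $k\le n/8$, $0<\varepsilon\le1/100$ and $T\ge C_0$, then*
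$$\gamma_{\rm card}\asymp\min\Big\{n,\ T+\sqrt{kT}+\sqrt{k\min\{k,L\}}\Big\},\qquad \gamma_{\rm wt}\asymp\min\Big\{n,\ T+\sqrt{kT}\Big\}.$$

*Remark 2.1.* Suppose $C\le L\le k$. At margin $C\sqrt{kL}$, a cardinality learner needs only $O(nd/(\varepsilon L))$ solved instances. At margin $c\sqrt{kL}$, it needs $\Omega(nd/\varepsilon)$. Tightening the margin by a constant factor therefore multiplies the sample size by $\Omega(\ln(1/\varepsilon))$. Weighted learners have no such jump.

*Remark 2.2.* Separate empirical risk minimization does not attain these margins. Let $1\le k\le n/8$, $\xi\in\{0,\dots,n\}$ and $y^\star\equiv0$. Give instance $0$ probability $k/(2n)$ and the others equal probabilities. Let $\mathcal Y_j$ consist of the indicators of $\{0\}$ and of the cyclic interval $\{j,\dots,j+k-1\}\subseteq[n]$.

The intervals satisfy **A3**, but the indicator of $\{0\}$ has the smaller error for every $j$. As $m\to\infty$, separate training selects it for all variables. All $n$ predictions are then wrong with probability $k/(2n)$.

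## 3 Risk pooling by joint training

### 3.1 The learner

Algorithm 1 averages classifiers trained on the pooled error. It then moves the average toward the nearest binary vector.

> **Algorithm 1** (parameters $k$ and $\gamma\ge1$)
>
> **input:** solved instances $(\xi_i,y_i)$ for $i\in[m]$, and a new instance $\xi$.
>
> 1. For each $J\subseteq[m]$, let $h_J\in\mathcal Y$ minimize $\sum_{i\in J}(\|h(\xi_i)-y_i\|_1-k)_+$. Break ties by a rule that depends only on the multiset of examples in $J$.
> 2. Compute $p=2^{-m}\sum_J h_J(\xi)$. Let $z_j$ be a bit nearest to $p_j$, and let $q_j=|p_j-z_j|$.
> 3. Put $w=\lfloor2(k+\gamma)\rfloor+1$. Let $\tau$ be the $2w$-th largest $q_j$, or $\tau=0$ if $n<2w$.
>
> **output** the vector $\tilde y\in[0,1]^n$ with $|\tilde y_j-z_j|=(q_j-\tau)_+$.

The last step ensures that any failure is visible on $O(k+\gamma)$ coordinates.

**Lemma 3.1.** *If $y\in\{0,1\}^n$ and $\|\tilde y-y\|_1>k+\gamma$, then some set $S$ of at most $3w$ coordinates satisfies $\sum_{j\in S}|p_j-y_j|>k+\gamma$.*

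*Proof.* Let $W=\{j:z_j\ne y_j\}$. On $W$ we have $|p_j-y_j|\ge1/2$, so if $|W|\ge w$, any $w$ elements of $W$ will do. If $n<2w$, then $\tilde y=p$ and we take $S=[n]$.

Otherwise let $P$ index the $2w$ largest $q_j$, and take $S=P\cup W$. Outside $S$, the vector $\tilde y$ equals $y$. Passing from $p$ to $\tilde y$ lowers the error by $\tau$ on each coordinate of $P\setminus W$, and raises it by at most $\tau$ on each coordinate of $W$. Since $|P\setminus W|>|W|$, we get $\|\tilde y-y\|_1\le\sum_{j\in S}|p_j-y_j|$. ∎

### 3.2 Analysis of the learner

The following guarantee does not need **A3**.

**Theorem 3.1.** *Under **A1** and **A2**, Algorithm 1 satisfies*
$$\mathbb P\{\|\tilde y-y^\star(\xi)\|_1>k+\gamma\}\le\frac{C\,nd\,(k+\gamma)}{\gamma^2m}+\frac4\gamma\inf_{h\in\mathcal Y}\mathbb E\big(\|h(\xi)-y^\star(\xi)\|_1-k\big)_+ .$$

*Proof.* Fix $m+1$ solved instances. Let $A$ be the set of indices $i$ at which the algorithm fails when trained on the other $m$ instances. By exchangeability, the failure probability is $\mathbb E|A|/(m+1)$.

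For $i\in A$, take a set $S_i$ from Lemma 3.1, and define
$$f_i(h)=\Big(\sum_{j\in S_i}|h_j(\xi_i)-y_{ij}|-k\Big)_+,\qquad \Lambda=\min_{h\in\mathcal Y}\sum_{i=1}^{m+1}\big(\|h(\xi_i)-y_i\|_1-k\big)_+ .$$
Let $J$ be a uniform subset of $[m+1]$. Put $\sigma_i=-1$ for $i\in J$ and $\sigma_i=1$ otherwise. The sets $A$ and $S_i$ do not depend on $J$.

Given $i\notin J$, the mean of $h_J(\xi_i)$ is the vector $p$ computed without instance $i$. Since $y_i$ is binary, the choice of $S_i$ gives $\mathbb E_J[f_i(h_J)\mid i\notin J]>\gamma$. Also, $\sum_{i\in A\cap J}f_i(h_J)\le\Lambda$ by the definition of $h_J$. Therefore
$$\frac{\gamma|A|}2\le\mathbb E_J\sum_{i\in A\setminus J}f_i(h_J)\le\Lambda+\mathbb E_\sigma\sup_{h\in\mathcal Y}\sum_{i\in A}\sigma_if_i(h).$$

Let $A_j=\{i\in A:j\in S_i\}$, so that $\sum_j|A_j|\le3w|A|$. By Lemma A.1, the product structure of $\mathcal Y$ and the Cauchy–Schwarz inequality, the last expectation is at most
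$$\sum_{j=1}^n\mathbb E_\sigma\sup_{h_j\in\mathcal Y_j}\sum_{i\in A_j}\sigma_i|h_j(\xi_i)-y_{ij}|\le C\sum_{j=1}^n\sqrt{d|A_j|}\le C\sqrt{3wnd|A|}.$$
It follows that $|A|\le4\Lambda/\gamma+Cwnd/\gamma^2$. Take expectations over the instances and use $w\le3(k+\gamma)$. ∎

*Proof of the upper bounds in Theorem 2.1.* Margin $n$ never fails. Under **A3**, the infimum in Theorem 3.1 is zero. The remaining term is $C\varepsilon T(k+\gamma)/\gamma^2$, which is at most $\varepsilon/2$ once $\gamma$ is a large enough multiple of $T+\sqrt{kT}$. This bounds $\gamma_{\rm wt}$.

If $L>k$, round $\tilde y$ to a nearest binary vector. The error of each coordinate at most doubles, which gives margin $k+2\gamma$.

If $L\le k$, run the algorithm with $\gamma$ increased by $C\sqrt{kL}$. Set $\hat y_j=1$ with probability $\tilde y_j$, independently over $j$. When $\tilde y$ does not fail, $\|\hat y-y^\star(\xi)\|_1$ is a sum of independent Bernoulli variables with mean at most $k+\gamma$. By Chernoff's bound, it exceeds $k+2\gamma$ with probability at most $\exp(-\gamma^2/(3(k+\gamma)))\le\varepsilon/2$. ∎

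## 4 Lower bounds for every learner

### 4.1 From gadgets to solution maps

A *gadget* of width $N$ has three parts:

- a finite set of contexts, with $N$ classes of VC dimension at most one on it;
- a random hidden element $h$ of the product of these classes;
- given $h$, a distribution of samples $(x,y,r)$, where $x$ is a uniform context, $y\in\{0,1\}^N$, and $r$ is an integer with $\|h(x)-y\|_1\le r\le k$.

A learner for the gadget sees $t$ independent samples and the context of a fresh sample $(x,y,r)$. The gadget is *$(t,p,\gamma)$-hard* if every learner's output satisfies $\|\hat y-y\|_1>r+\gamma$ with probability at least $p$. With a single context, $h$ can be any random binary vector.

**Lemma 4.1.** *Let $k\le n/8$. Suppose a gadget of width $N\le n/2$ is $(t,p,\gamma)$-hard for cardinality learners, and*
$$p>4\varepsilon,\qquad p\,(t+1)\,T>32N. \tag{2}$$
*Then $\gamma_{\rm card}>\gamma$. The same holds for weighted learners and $\gamma_{\rm wt}$.*

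*Proof.* Reserve $4k$ coordinates for padding. Among the others, choose $B=\lfloor n/(2N)\rfloor\ge n/(4N)$ disjoint blocks of size $N$. Assign $d$ independent copies of the gadget to each block.

An instance names a copy and a context. Each copy has probability
$$\mu=\min\{1/(Bd),\ (t+1)/(2m)\}.$$
The remaining probability goes to a dummy instance with solution zero.

A classifier for a coordinate in a block chooses one function from the corresponding gadget class for each of that block's $d$ copies. It vanishes on all other instances. These classes have VC dimension at most $d$. Coordinates outside the blocks have only the zero classifier.

For the moment, allow random labels. To label an instance, draw $(y,r)$ from its copy, given its context. Place $y$ on its block, put ones on a uniform set of $k-r$ padding coordinates, and put zeros elsewhere. The hidden classifiers then make at most $k$ errors.

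Suppose the new instance belongs to a given copy. By Markov's inequality, with probability at least $1/2$ the training set contains at most $t$ samples from that copy. A gadget learner can simulate the other copies and the padding. Hence, conditionally on this event, the error on the block exceeds $r+\gamma$ with probability at least $p$.

Let $O$ be the set of ones in the new padding. The error on the padding is
$$k-r+\sum_{j\text{ in padding}}\hat y_j-2\sum_{j\in O}\hat y_j .$$
Given everything else, each padding coordinate lies in $O$ with probability at most $1/4$. By Markov's inequality, this error is at least $k-r$ with probability at least $1/2$. The failure probability is therefore at least
$$\frac p4\,Bd\mu\ge\frac p4\min\Big\{1,\frac{(t+1)T\varepsilon}{8N}\Big\}>\varepsilon .$$

To obtain **A2**, append to each instance a uniform serial number in $[Q]$, which the classifiers ignore. Draw the label of every possible instance once, in advance. This changes the experiment only if two of the $m+1$ serial numbers coincide. For large $Q$, the average failure probability still exceeds $\varepsilon$. So every learner fails with probability greater than $\varepsilon$ on some fixed map $y^\star$. This map is the solution map of the binary program $\min_y\sum_j(1-2y_j^\star(\xi))y_j$. ∎

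The gadgets in the rest of this section have one context. We write bits as signs and predictions as vectors $u\in[-1,1]^N$. The error is then
$$\operatorname{dist}(u,y)=\tfrac12(N-\langle u,y\rangle).$$

### 4.2 The cost of rare instances

**Lemma 4.2.** *Under the hypotheses of Theorem 2.1, $\gamma_{\rm wt}\ge c\min\{n,T+\sqrt{kT}\}$.*

*Proof.* First take $h$ uniform, $y=h$ and $r=0$. With no samples, any prediction has error at least $N/2$ with probability at least $1/2$, by symmetry. Condition (2) holds with $t=0$, $p=1/2$ and $N=\lfloor\min\{n/2,T/65\}\rfloor$. Thus $\gamma_{\rm wt}\ge c\min\{n,T\}$, which proves the lemma when $T>k$.

Now let $C_0\le T\le k$. Put $N=k$ and $\Delta=\sqrt{NT}/160$, so that $8\sqrt N\le\Delta\le N$ for large $C_0$. Take $h$ uniform. Draw independent signs $y_j$ with means $(\Delta/N)h_j$, and condition on $\langle h,y\rangle\ge3\Delta/4$. By Chebyshev's inequality, this event has probability at least $3/4$. Set $r=\lfloor N/2-3\Delta/8\rfloor$.

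The density of $y$ with respect to the uniform measure has second moment at most $\frac{16}9(1+\Delta^2/N^2)^N$. By Jensen's inequality, its relative entropy is at most $2\Delta^2/N$. Hence $t=\lfloor N^2/(256\Delta^2)\rfloor$ samples carry at most $N/128$ nats of information about $h$.

A fixed $u\in[-1,1]^N$ has $\langle u,h\rangle>N/4$ with probability at most $e^{-N/32}$. By Lemma A.2, the learner's output satisfies $\langle u,h\rangle\le N/4$ with probability at least $1/2$.

For such $u$ and $h$, before conditioning, $\langle u,y\rangle$ has mean at most $\Delta/4$ and variance at most $N$. After conditioning, it is therefore at least $\Delta/2$ with probability at most $\frac43\cdot\frac14=\frac13$. In the remaining case, $\operatorname{dist}(u,y)>r+\Delta/8$.

The gadget is thus $(t,1/3,\Delta/8)$-hard. Since $(t+1)T>100N$, Lemma 4.1 applies. ∎

### 4.3 The cost of cardinality hyperplanes

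The next gadget hides $R$ codewords of length $\ell$. Frequent samples force a binary prediction to commit to codewords. Rare samples each rule out one wrong codeword, so the learner faces a coupon-collector problem.

Stored directly, a wrong codeword would cost only $O(\ell)$ errors. We therefore store a second encoding, spread over many coordinates, in which it costs about $\ell\sqrt R$ errors. Further samples tie the two encodings together.

**Lemma 4.3.** *There is an absolute constant $C_1$ with the following property. Let $\ell$ be an integer and $R$ a power of four, both sufficiently large, with $N:=C_1R\ell\le k$. Then some gadget of width $N$ is $(t,p,c\ell\sqrt R)$-hard for cardinality learners, where*
$$p\ge e^{-C\ell},\qquad p\,(t+1)\ge cN.$$

*Proof.* **Step 1: the hidden matrices.** Take the sign vectors $a_1,\dots,a_M$ and $g_1,\dots,g_M$ of Lemma A.5, where $M=360^2R$. Let $K=K_0\sqrt{1+360^2}$, with $K_0\ge1$ from Lemma A.4, and let $\kappa=\lceil656K\rceil$. Let $A$ be the $R\times\kappa M$ matrix in which each $a_q$ appears $\kappa$ times as a column.

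Lemma A.5 gives $\|A^\top v\|_1\ge\kappa R\|v\|_2$ for every $v$. Comparing support functions, $A[-1,1]^{\kappa M}$ contains the Euclidean ball of radius $\kappa R$. In particular, it contains $\kappa\sqrt R\,x$ for every $x\in\{\pm1\}^R$.

Round a preimage of this point by Lemma A.4, applied to the $R$ rows of $A$ and the $M$ sign vectors $g_q^\top A/\sqrt R$. We obtain $z(x)\in\{\pm1\}^{\kappa M}$ such that $e=Az(x)/\sqrt R-\kappa x$ satisfies
$$\|e\|_\infty\le K,\qquad|\langle g_q,e\rangle|\le K\sqrt R\quad\text{for all }q. \tag{3}$$

Let $V\subseteq\{\pm1\}^\ell$ be a maximal set with pairwise inner products at most $\ell/2$. Maximality and Hoeffding's inequality give $|V|\ge e^{\ell/8}$. Let $X$ be an $R\times\ell$ matrix whose rows $X_i$ are independent and uniform in $V$. Obtain $Z$ by applying $z(\cdot)$ to each column of $X$.

**Step 2: the tests.** A *test* is a linear inequality in the entries of $(X,Z)$. Put $p_0=e^{-C_2\ell}$, where $C_2$ is a large absolute constant. Draw a test as follows.

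- **(a)** With probability $1/4$, draw an $R\times\ell$ matrix $G$ whose columns are independent and uniform in the list $\pm g_1,\dots,\pm g_M$. The test is
$$\langle G,\ AZ/\sqrt R-\kappa X\rangle\le K\ell\sqrt R.$$
- **(b)** With probability $1/4$, draw $i\in[R]$ and $w\in\{\pm1\}^\ell$ uniformly. The test is
$$\langle w,(AZ)_i\rangle\le\sqrt R\,\big(\kappa\max_{v\in V}\langle w,v\rangle+K\ell\big).$$
- **(c)** For each $i\in[R]$ and $v\in V\setminus\{X_i\}$, with probability $p_0/R$ the test is
$$\langle v,(AZ)_i\rangle\le\sqrt R\,(\kappa\ell/2+K\ell).$$
- **(d)** With the remaining probability $\frac12-p_0(|V|-1)\ge\frac14$, the test is $0\le0$.

By (3), the hidden pair satisfies every test that can be drawn. Every test has integer coefficients of absolute value at most $\kappa$. For (a), this uses $|\langle a_q,g_{q'}\rangle|=\sqrt R$.

**Step 3: the samples.** Represent each entry $s$ of $(X,Z)$ by a group of $2\kappa$ coordinates, on which $h$ repeats that entry. The width is $N=2\kappa(R+\kappa M)\ell=C_1R\ell$.

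Given a test with coefficients $\alpha_s$ and right side $\theta$, generate $y$ independently on each group. Group $s$ receives $\kappa+\alpha_s$ minus signs and $\kappa-\alpha_s$ plus signs, in uniform random order. Set $r=\min\{N,\lfloor N/2+\theta\rfloor\}$.

For $u\in\{\pm1\}^N$ with group averages $\bar u_s$,
$$\mathbb E[\operatorname{dist}(u,y)\mid\text{test}]=N/2+\sum_s\alpha_s\bar u_s .$$
For $u=h$, the distance equals its mean. Hence $\operatorname{dist}(h,y)\le r$, and we have a gadget.

Say that $u$ *breaks* a test if $\sum_s\alpha_s\bar u_s\ge\theta+\ell\sqrt R$. By Lemma A.3 with $b=2\kappa$, for $\ell>8\kappa$ a broken test satisfies
$$\mathbb P\{\operatorname{dist}(u,y)>r+\ell\sqrt R/2\mid\text{test}\}\ge1/16. \tag{4}$$

**Step 4: a good prediction identifies many rows.** Fix $X$ and $u\in\{\pm1\}^N$. Write the group averages of $u$ as $(\bar X,\bar Z)$. Let $W$ be the matrix of signs of $\bar X$, with $\operatorname{sign}0=1$. Let $\hat v_i\in V$ maximize $\langle v,W_i\rangle$. Let $\rho$ be the fraction of rows with $\hat v_i=X_i$. We claim that, for an absolute constant $c_1\le1/2$,
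$$\mathbb P\{\operatorname{dist}(u,y)>r+c_1\ell\sqrt R\}\ge\frac{p_0}{16}\Big(\frac12-\rho\Big). \tag{5}$$
Put $E=A\bar Z/\sqrt R-\kappa\bar X$, with columns $E^1,\dots,E^\ell$. There are three cases.

*Case 1: $u$ is nonconstant on more than $R\ell/\kappa$ groups.* Under test (d), $\operatorname{dist}(u,y)-r=-\langle u,y\rangle/2$. This is a sum of independent symmetric terms, one per group, each bounded by $\kappa$. Constant groups contribute zero. Every nonconstant group contributes a term of positive variance. There are finitely many patterns of length $2\kappa$, so this variance is at least an absolute constant.

For $R\ge2\kappa$, divide the nonconstant groups into $\ell$ batches of at least $R/(2\kappa)$ groups. By Lemma A.3, each batch sum exceeds $c\sqrt R$ with probability at least $c$. The batches are independent, so the left side of (5) is at least $c^\ell/4\ge p_0$, for small $c_1$ and large $C_2$.

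*Case 2: $\sum_{j\le\ell}\|E^j\|_2\ge80K\ell\sqrt R$.* By Lemma A.5, each column of $G$ satisfies $\langle G^j,E^j\rangle\ge\|E^j\|_2/40$ with probability at least $1/40$. If all columns do, then $\langle G,E\rangle\ge2K\ell\sqrt R$, and test (a) is broken. Broken tests thus have total probability at least $40^{-\ell}/4\ge p_0$. Now (4) gives (5).

*Case 3: neither of the above holds.* In the entrywise $\ell_1$ norm,
$$\|A\bar Z/\sqrt R-\kappa W\|_1\le\sqrt R\sum_j\|E^j\|_2+\kappa\|\bar X-W\|_1\le81KR\ell .$$
At least half of the rows of this matrix therefore have $\ell_1$ norm at most $162K\ell$. For such a row $i$ and every sign vector $w$,
$$\langle w,(A\bar Z)_i\rangle\ge\sqrt R\,\big(\kappa\langle w,W_i\rangle-162K\ell\big).$$
Note that $\kappa/4-163K\ge1$. This leaves two possibilities.

- If $\langle\hat v_i,W_i\rangle\le3\ell/4$, then $u$ breaks test (b) for $(i,W_i)$. That test has probability $2^{-\ell}/(4R)\ge p_0/R$.
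- If $\langle\hat v_i,W_i\rangle>3\ell/4$, then $u$ breaks test (c) for $(i,\hat v_i)$. That test has probability $p_0/R$ unless $\hat v_i=X_i$.

Summing over these rows, broken tests have total probability at least $p_0(\frac12-\rho)$. Again (4) gives (5).

**Step 5: few rows can be identified.** Let $t=\lfloor R\ln|V|/(4p_0)\rfloor$. We may reveal the $t$ training tests, with their kinds and indices, since the samples are generated from them by independent randomness.

The probabilities of tests (a), (b) and (d) do not depend on $X$. A test of kind (c) has probability $p_0/R$ or zero. So, given the training tests, $X_i$ is uniform on the set $V_i$ of codewords $v$ whose test (c) for $(i,v)$ has not appeared. Consequently,
$$\mathbb P\{\hat v_i=X_i\}\le\mathbb E[1/|V_i|].$$

Given $X$, each wrong codeword remains in $V_i$ with probability $(1-p_0/R)^t\ge|V|^{-1/2}$. These events are pairwise negatively correlated. For large $\ell$, Chebyshev's inequality gives $|V_i|\ge8$ with probability at least $7/8$. Hence $\mathbb E\rho\le1/4$.

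By (5), the gadget is hard with $p=p_0/64$. Finally, $p\,(t+1)\ge R\ell/2048=cN$. ∎

*Proof of the lower bounds in Theorem 2.1.* Since $\gamma_{\rm card}\ge\gamma_{\rm wt}$, Lemma 4.2 leaves only the term $\sqrt{k\min\{k,L\}}$.

Put $\ell=\lfloor c_2\min\{k,L\}\rfloor$ for a small absolute constant $c_2$. If $\ell$ is too small for Lemma 4.3, this term is $O(\sqrt k)$ and Lemma 4.2 covers it.

Otherwise let $R$ be the largest power of four with $C_1R\ell\le k$. For small $c_2$, the number $R$ is large enough for Lemma 4.3, and $p\ge\sqrt\varepsilon>4\varepsilon$. For large $C_0$, also $p(t+1)T\ge cNT>32N$. Lemma 4.1 gives
$$\gamma_{\rm card}>c\ell\sqrt R\ge c\sqrt{k\ell}\ge c\sqrt{k\min\{k,L\}}.\qquad∎$$

## 5 Branching with zero margin

Theorem 2.1 covers sample sizes up to a constant times $nd/\varepsilon$. The margin vanishes within a further factor of order $\ln n$.

**Theorem 5.1.** *Let $k\le n/8$ and $0<\varepsilon\le1/100$.*

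1. *If $m\le c\,nd\ln(k+2)/\varepsilon$, then $\gamma_{\rm card}\ge1$.*
2. *If $m\ge C\,nd\ln n/\varepsilon$, then $\gamma_{\rm card}=0$.*

*Proof.* Part 2 is proved in Appendix B. For bounded $k$, part 1 follows from the first gadget of Lemma 4.2 with $N=1$.

For large $k$, put $N=k$ and use contexts $x\in[N]$. Let $\pi$ be a uniform permutation of $[N]$, and let $h(x)$ be the indicator vector of $\{\pi(x)\}$. Each coordinate of $h$ is the indicator of one context, so its class has VC dimension one. Draw $y\in\{0,1\}^N$ uniformly subject to $y_{\pi(x)}=1$, and put $r=\|y\|_1-1$.

A prediction with support $S$ has error at most $r$ exactly when $y$ equals one on a strict majority of $S$. Unless $S=\{\pi(x)\}$, this has probability at most $3/4$.

Each sample carries at most $\ln2$ nats about $\pi$. Let $s=\lceil N/2\rceil$. A fixed guess agrees with $\pi$ on at least $s$ contexts with probability at most $\binom Ns(N-s)!/N!=1/s!$. Choose
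$$t+1=\lfloor\tfrac12\log_2s!\rfloor\ge cN\ln N.$$
By Lemma A.2, with probability at least $1/2$ the learner misses $\pi(x)$ on at least half of the contexts. The gadget is therefore $(t,1/16,0)$-hard. Condition (2) holds when $T\ge C/\ln k$. ∎

## 6 Conclusions

Under a bounded pooled error, and for $m\le nd/(C_0\varepsilon)$, we determined the optimal margin of a learned branching hyperplane up to absolute constants. Dropping independence costs a factor $1/\varepsilon$ in the sample size. Restricting to cardinality hyperplanes costs a Hoeffding term that weighted hyperplanes avoid.

The order of the margin for $m$ between $nd/(C_0\varepsilon)$ and $Cnd\ln n/\varepsilon$ is not determined here, and the two parts of Theorem 5.1 match only when $k\ge n^{\Omega(1)}$. The lower bounds are worst-case statements about learning from solved instances, so particular MIP families may allow smaller margins.

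## References

1. Y. Chen, W. Gao, W. Zhang, D. Ge, H. Liu and Y. Ye. Data-driven mixed integer optimization through probabilistic multi-variable branching. arXiv:2305.12352.
2. M. Fischetti and A. Lodi. Local branching. *Mathematical Programming* 98, 2003.
3. J.-Y. Ding et al. Accelerating primal solution findings for mixed integer programs based on solution prediction. *AAAI*, 2020.
4. Q. Han et al. A GNN-guided predict-and-search framework for mixed-integer linear programming. arXiv:2302.05636.
5. D. Haussler, N. Littlestone and M. Warmuth. Predicting {0,1}-functions on randomly drawn points. *Information and Computation* 115, 1994.
6. A. Ehrenfeucht, D. Haussler, M. Kearns and L. Valiant. A general lower bound on the number of examples needed for learning. *Information and Computation* 82, 1989.
7. S. Hanneke. The optimal sample complexity of PAC learning. *JMLR* 17, 2016.
8. K. G. Larsen. Bagging is an optimal PAC learner. *COLT*, 2023.
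9. I. Aden-Ali, M. M. Høgsgaard, K. G. Larsen and N. Zhivotovskiy. Majority-of-three: the simplest optimal learner? *COLT*, 2024.
10. D. Rawal and N. Zhivotovskiy. Majority-of-three is optimal. arXiv:2606.13614.
11. R. Schapire, Y. Freund, P. Bartlett and W. S. Lee. Boosting the margin. *Annals of Statistics* 26, 1998.
12. K. G. Larsen and M. Ritzert. Optimal weak to strong learning. *NeurIPS*, 2022.
13. V. Raman, U. Subedi and A. Tewari. Online learning with set-valued feedback. *COLT*, 2024.
14. N. Alon, Z. Jin and B. Sudakov. The Helly number of Hamming balls and related problems. Preprint, 2024.
15. S. Hanneke, F. Mansouri, A. F. Pour, A. Shaeiri and K. Wang. PAC learning with multiple correct answers. arXiv:2611.05133.
16. O. Bousquet, S. Hanneke, S. Moran and N. Zhivotovskiy. Proper learning, Helly number, and an optimal SVM bound. *COLT*, 2020.
17. D. Eisenstat and D. Angluin. The VC dimension of k-fold union. *Information Processing Letters* 101, 2007.
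18. M. Charikar, A. Newman and A. Nikolov. Tight hardness results for minimizing discrepancy. *SODA*, 2011.
19. Y. Lyubarskii and R. Vershynin. Uncertainty principles and vector quantization. *IEEE Transactions on Information Theory* 56, 2010.
20. R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.
21. J. Spencer. Six standard deviations suffice. *Transactions of the AMS* 289, 1985.
22. L. Lovász, J. Spencer and K. Vesztergombi. Discrepancy of set-systems and matrices. *European Journal of Combinatorics* 7, 1986.
23. A. R. Calderbank, P. J. Cameron, W. M. Kantor and J. J. Seidel. $\mathbb Z_4$-Kerdock codes, orthogonal spreads, and extremal Euclidean line-sets. *Proceedings of the LMS* 75, 1997.
24. V. Koltchinskii and S. Mendelson. Bounding the smallest singular value of a random matrix without concentration. *IMRN*, 2015.
25. D. Haussler and E. Welzl. ε-nets and simplex range queries. *Discrete & Computational Geometry* 2, 1987.

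## A Auxiliary lemmas

**Lemma A.1** (Rademacher averages; see [20]). *Let $\sigma_1,\dots,\sigma_s$ be independent uniform signs, and let $F\subseteq\mathbb R^s$ be bounded. For every 1-Lipschitz function $\phi$,*
$$\mathbb E\sup_{f\in F}\sum_i\sigma_i\phi(f_i)\le\mathbb E\sup_{f\in F}\sum_i\sigma_if_i .$$
*If $F\subseteq\{0,1\}^s$ has VC dimension at most $d$, the right side is at most $C\sqrt{ds}$.*

**Lemma A.2** (Fano inequality). *Let $h$ and $u$ have mutual information at most $I$. If an event has probability at most $\beta<1$ under the product of their marginals, then its probability under their joint law is at most $(I+\ln2)/\ln(1/\beta)$.*

We use this with a standard bound on $I$. If the law of one sample given $h$ always has relative entropy at most $D$ from a fixed law, then $t$ conditionally independent samples carry information at most $tD$.

**Lemma A.3** (Bounded sums). *Let $S$ be a sum of independent centered variables bounded by $b$ in absolute value, and let $\sigma^2=\mathbb ES^2$. Then $\mathbb P\{S\ge-2b\}\ge1/16$. If $S$ is symmetric and $\sigma>0$, then*
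$$\mathbb P\{S\ge\sigma/2\}\ge\frac9{32(3+b^2/\sigma^2)}.$$

*Proof.* We have $\mathbb ES^4\le3\sigma^4+b^2\sigma^2$. The second claim is the Paley–Zygmund inequality for $S^2$, combined with symmetry.

If $\sigma\le b$, the first claim follows from Chebyshev's inequality. Otherwise $\mathbb ES^4\le4\sigma^4$, and Hölder's inequality gives $\mathbb E|S|\ge\sigma/2$. Then $\mathbb ES_+\ge\sigma/4$, so $\mathbb P\{S>0\}\ge1/16$ by the Cauchy–Schwarz inequality. ∎

**Lemma A.4** (Linear discrepancy [21, 22]). *There is an absolute constant $K_0$ with the following property. For every $\Phi\in[-1,1]^{s\times s'}$ and $z^0\in[-1,1]^{s'}$, some $z\in\{\pm1\}^{s'}$ satisfies $\|\Phi(z-z^0)\|_\infty\le K_0\sqrt s$.*

**Lemma A.5** (Unbiased frames). *Let $R\ge4$ be a power of four and $M=360^2R$. There are lists $a_1,\dots,a_M$ and $g_1,\dots,g_M$ in $\{\pm1\}^R$ with $|\langle a_q,g_{q'}\rangle|=\sqrt R$ for all $q,q'$, such that every unit vector $x$ satisfies*
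$$\sum_q|\langle a_q,x\rangle|\ge\frac M{20},\qquad\#\Big\{q:|\langle g_q,x\rangle|\ge\frac1{40}\Big\}\ge\frac M{20}.$$

*Proof.* Kerdock codes give $R/2$ orthogonal bases of $\mathbb R^R$ made of sign vectors, such that vectors from different bases have inner product $\pm\sqrt R$ [23]. Split these bases into two families of $R/4$. Let $a$ be uniform among the $R^2/4$ vectors of one family. Then $\mathbb E\langle a,x\rangle^2=1$.

For each basis, consider the traceless matrices that are diagonal in it. For different bases these spaces are orthogonal, because the squared inner products between the bases are constant. The projection of $xx^\top$ onto one such space has squared norm $\sum_a\langle a,x\rangle^4/R^2-1/R$, where the sum runs over that basis. Bessel's inequality now gives $\mathbb E\langle a,x\rangle^4\le5$.

We finish with the small-ball argument of [24]. Let $\phi(s)=\min\{|s|,1/2\}$. The Paley–Zygmund inequality gives $\mathbb E\phi(\langle a,x\rangle)\ge1/18$. For $M$ independent copies of $a$, symmetrization and Lemma A.1 give
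$$\mathbb E\sup_{\|x\|_2=1}\Big[\mathbb E\phi(\langle a,x\rangle)-\frac1M\sum_q\phi(\langle a_q,x\rangle)\Big]\le2\sqrt{R/M}=\frac1{180}.$$
So each family contains a list on which the average of $\phi$ is at least $1/20$ for every unit $x$. The first inequality follows from $\phi(s)\le|s|$. The second follows from $\phi(s)\le\frac1{40}+\frac12\mathbb I\{|s|\ge\frac1{40}\}$. ∎

## B Proof of Theorem 5.1, part 2

Here a prediction fails if it has more than $k$ errors. By Sauer's lemma, $\mathcal Y$ has at most $(es/d)^{nd}$ restrictions to $s\ge d$ instances. Hence the failure sets of members of $\mathcal Y$, and the disagreement sets $\{\xi:h(\xi)\ne h'(\xi)\}$, form families of VC dimension at most $D=\lceil Cnd\ln n\rceil$.

By the ε-net theorem [25], there is an integer $s$ with $d\le s=O(D)$ and the following property. For any distribution $\nu$, with probability at least $23/24$, a sample of size $s$ meets every disagreement set of $\nu$-measure greater than $1/48$.

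**The learner.** We define it recursively for $m$ a power of three. For $m=1$ it predicts zero. Otherwise, split the data into three parts of size $m'=m/3$.

1. Run the learner on the first part and fix its random choices. Call the resulting predictor $f$.
2. Collect the first $s$ instances of the second part on which $f$ fails. If there are fewer, return $f$. Otherwise partition $\mathcal Y$ into *cells* according to the predictions on these instances. The number of cells is $H\le(es/d)^{nd}=e^{O(D)}$.
3. For each subset $J$ of the third part, choose $h_J\in\mathcal Y$ that fails nowhere on $J$, as a function of the multiset of examples. This is possible by **A3**. Let $\Gamma(J)$ be its cell.
4. Draw a uniform subset $J_0$. At $\xi$, return $z$ if $\mathbb P_J\{h_J(\xi)=z\mid\Gamma(J)=\Gamma(J_0)\}>1/2$ for uniform $J$. If there is no such $z$, return $f(\xi)$.

**Failures inherited from $f$.** Condition on $f$. Let $\eta$ be its failure probability. If $\eta>0$, let $\nu$ be the law of $\xi$ given that $f$ fails.

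By exchangeability, the probability that step 2 returns $f$ and that $f$ fails on the new instance is at most $s/(m'+1)$.

If step 2 collects $s$ instances, they are independent with law $\nu$. With probability at least $23/24$, any two members of a cell then disagree on $\nu$-measure at most $1/48$. Wherever step 4 finds no majority, two independent draws of $h_J$ conditioned on the cell disagree with probability at least $1/2$. Such points therefore have $\nu$-measure at most $1/24$. In total, returning $f(\xi)$ in step 4 contributes at most $\eta/12$ to the failure probability.

**Failures of the majority.** Fix the cells, and fix the $m'+1$ solved instances formed by the third part and the new instance. Let $J$ be a uniform subset of their indices. For each cell $\Gamma$, define
$$A_\Gamma=\big\{i:\ \mathbb P\{h_J\text{ fails at }i\mid\Gamma(J)=\Gamma,\ i\notin J\}>1/2\big\},$$
omitting indices for which the condition has probability zero. Put
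$$\alpha=\mathbb E|A_{\Gamma(J)}\setminus J|,\qquad\beta=\mathbb E|A_{\Gamma(J)}|.$$
When instance $i$ is left out, a majority prediction can fail only if $i\in A_\Gamma$ for the selected cell $\Gamma$. The average of these failure probabilities over $i$ is thus at most $2\alpha/(m'+1)$.

Let $F_J$ be the set of indices in $A_{\Gamma(J)}$ at which $h_J$ fails. It is disjoint from $J$, and $\mathbb E|F_J|\ge\alpha/2$ by the definition of $A_\Gamma$. By Sauer's lemma, the failure sets have at most $100^De^{|A_\Gamma|/100}$ traces on $A_\Gamma$. A fixed trace $F$ avoids $J$ with probability $2^{-|F|}$. Summing over cells and traces gives
$$\mathbb E\big[2^{|F_J|}e^{-|A_{\Gamma(J)}|/100}\big]\le100^DH.$$
For each fixed cell, $\mathbb E\,2^{-|A_\Gamma\setminus J|}=(3/4)^{|A_\Gamma|}$. Summing over cells gives
$$\mathbb E\big[(4/3)^{|A_{\Gamma(J)}|}\,2^{-|A_{\Gamma(J)}\setminus J|}\big]\le H.$$
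By Jensen's inequality, these two bounds imply
$$\tfrac12\alpha\ln2\le\beta/100+O(D),\qquad\beta\ln\tfrac43\le\alpha\ln2+O(D).$$
Hence $\alpha=O(D)$. By exchangeability, majority predictions contribute $O(D/m)$ to the failure probability.

**The recursion.** Let $\varepsilon_m$ be the failure probability with $m$ solved instances. We have shown that
$$\varepsilon_m\le\varepsilon_{m/3}/12+CD/m.$$
By induction, $\varepsilon_m=O(D/m)=O(nd\ln n/m)$. For general $m$, use the largest power of three not exceeding $m$. ∎
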